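# How Much Staleness Can Peak Age Hide in Multi-Priority Queues?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-preemptive priority queue with one latest-only buffer per class, the mean Age of Information (AoI) of a class can exceed its mean Peak Age of Information (PAoI). We ask how large this inversion can be. We assume Poisson arrivals with class-dependent rates and exponential service at a rate *common to all classes*. Our main result is that the worst ratio of mean AoI to mean PAoI is *linear in the priority rank* $i$. For constant rates it lies between $i/16$ and $(i+3)/4$, so large inversions need no outages. For periodic rates, outages included, the maximum of the mean-AoI trajectory is at most $4i+14$ times the maximum of the mean-PAoI trajectory. For constant rates we also show that the mean AoI controls all higher moments independently of rank, with asymptotically sharp constants given by the Catalan numbers. Counterexamples show that unrestricted class-dependent service rates admit no bound on the ratio, that the periodic bound does not hold instant by instant, and that the rank-free moment bound fails for periodic rates.

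## I. Introduction

### A. Background and Motivation

AoI measures how old the newest update held by a monitor is [1]. PAoI samples this age just before deliveries [2]. Its mean is usually easier to compute, and it often serves as the design objective in multi-class queues [3], [4]. This practice is safe only if a small mean PAoI implies a small mean AoI.

Karasakal, Li and Uysal [5] computed both quantities for a periodic priority queue with latest-only buffers. In their three-class example with link outages, the mean AoI of the lowest class rises *above* its mean PAoI. They express the gap through the age conditioned on the class being out of service, but this identity does not bound the gap.

This leaves a natural question: *by what factor can the mean PAoI of the class of rank $i$ understate its mean AoI?* It is not evident that the factor is finite. Higher classes can starve class $i$ for arbitrarily long and on many time scales, and PAoI counts a long starvation period only once.

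### B. Related Work

For a single stream, Inoue et al. [6] relate the stationary laws of age, peak age and delay. In the first-come first-served GI/GI/1 queue, they show that mean AoI is at most mean PAoI when the interarrival coefficient of variation is at most one, and that the order can reverse otherwise. There the variability is an input. Here all inputs are Poisson, and the task is to find how much variability the priority rule can create.

For priority systems, mean AoI has been computed under preemption [7], [8]. Xu and Gautam [4] compute mean PAoI for the non-preemptive single-buffer model with constant rates, and [5] gives differential equations for both means under periodic rates. These works evaluate a given system. We know of no earlier bound between the two metrics in this model that is uniform in the rates.

Our proofs use several classical ideas. The service left over by higher classes is the overflow stream of an ordered-entry loss system, and (8) below is Palm's overflow recursion [9], [10]. Stochastic comparisons for such systems appear in [11]. The inequality $\rho_k\ge1$ below is also a case of He's theorem on Markov-modulated Poisson processes [12]. The Catalan limit law is known from the work of Abate and Whitt on reflected Brownian motion [13]; what is new is that it bounds every priority configuration. One step uses Kac's moment argument [14].

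### C. Contributions

For a common service rate, we obtain the following results.

1. **Linear law for the inversion.** With constant rates, the worst ratio for class $i$ lies between $i/16$ and $(i+3)/4$. Class 1 is never inverted, and every other class is inverted once its arrival rate is high enough. Linear growth requires unequal arrival rates among the higher classes.
2. **A guarantee under outages.** With periodic rates, the maximum of the mean-PAoI trajectory bounds both the mean and the tail of the age, at a loss linear in $i$. The constants do not depend on the period, the load or the number of lower classes.
3. **A rank-free moment bound.** With constant rates, the $n$th moment of the age is at most $n!\,C_nD^n$. Here $C_n$ is the $n$th Catalan number, and $D$ exceeds the mean AoI by at most a square-root term. None of the constants $n!\,C_n$ can be lowered.

## II. Model and Formulation

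### A. System Model

We use the model of [5], restricted to a service rate that does not depend on the class.

- **Arrivals:** Classes $j=1,\dots,N$ generate packets as independent Poisson processes with rates $\lambda_j(t)$.
- **Buffers:** Each class has one waiting place, with occupancy $B_j(t)\in\{0,1\}$. A new packet overwrites a waiting one. A packet that finds the server idle starts service at once.
- **Service:** An independent Poisson process of *ticks* has rate $\mu(t)$, which may vanish during outages. A tick delivers the packet in service, if any. The server then takes the waiting packet of smallest index, if any. We write $J(t)$ for the class in service, with $J(t)=0$ when idle.
- **Periodicity:** All rates are bounded, piecewise continuous and $T$-periodic, with positive integrals over a period. Constant rates are a special case.

A period with no arrivals and at least $N+1$ ticks empties the system. Such periods occur infinitely often in the past, so the Poisson processes on $\mathbb R$ determine a unique periodic steady state. We work in this state throughout. All moments of the age are finite, because any two consecutive periods produce a fresh delivery with probability bounded away from zero.

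### B. Age of Information

Let $\Delta_i(t)$ be the time since the generation of the last delivered class-$i$ packet. Class-$i$ deliveries have mean rate $\theta_i(t)=\mu(t)P\{J(t)=i\}$. As in [5], the mean AoI and mean PAoI are

$$\bar\Delta_i(t)=\mathbb E[\Delta_i(t)],\qquad \hat\Delta_i(t)=\mathbb E[\Delta_i(t)\mid J(t)=i],$$

where we use the latter only when $\theta_i(t)>0$. For deterministic $f\ge0$, the compensation formula gives

$$\mathbb E\sum_{\text{class-}i\text{ deliveries }t} f(t)\Delta_i(t^-)=\int f(t)\hat\Delta_i(t)\theta_i(t)\,dt. \tag{1}$$

For constant rates we drop $t$, and $\hat\Delta_i$ is the usual average peak per delivery.

### C. Auxiliary Residual-Service Variables

Suppose the rates are constant. Let $B^{(k)}$ be the Markov chain on $\{0,1\}^k$ in which a class-$j$ arrival sets bit $j$ and a tick clears the first nonzero bit. It describes buffers $1,\dots,k$ while the server is busy.

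Call a tick *$k$-residual* if it finds $B^{(k)}=0$. These ticks form a renewal process. Let $X_k$ be its gap, and let $R_k$ be its stationary forward recurrence time, with density $P\{X_k>t\}/\mathbb E X_k$. Define

$$x_k=\mathbb E X_k,\qquad r_k=\mathbb E R_k,\qquad \rho_k=\frac{r_k}{x_k}=\frac{\mathbb E X_k^2}{2(\mathbb E X_k)^2}.$$

These depend only on $\mu,\lambda_1,\dots,\lambda_k$. Every tick is $0$-residual, so $x_0=r_0=1/\mu$ and $\rho_0=1$. The number $\rho_k$ measures the burstiness of the service left by the first $k$ classes.

## III. Main Results

### A. The Size of the Inversion

Let $\Gamma_i$ be the supremum of $\bar\Delta_i/\hat\Delta_i$ over all $N\ge i$ and all constant rates $\mu,\lambda_1,\dots,\lambda_N$.

**Theorem 1 (Linear Law).** *Let the rates be constant.*

*(i) For every class $i$,*

$$\bar\Delta_i-\frac1\mu\le\rho_{i-1}\Bigl(\hat\Delta_i-\frac1\mu\Bigr). \tag{2}$$

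*As $\lambda_i\to\infty$ with the other rates fixed, $\bar\Delta_i\to r_{i-1}+1/\mu$ and $\hat\Delta_i\to x_{i-1}+1/\mu$. Hence the factor in (2) is best possible.*

*(ii) For $k\ge1$, we have $1<\rho_k\le1+k/4$. If $\lambda_1=\dots=\lambda_k$, then also $\rho_k\le2+2\sqrt k$.*

*(iii) The recursively defined rates $\lambda_{k+1}=1/(6r_k)$ give $\rho_k\ge1+k/16$ for every $k$.*

*(iv) For every $i\ge1$,*

$$\frac{i}{16}\le\Gamma_i\le\frac{i+3}{4}. \tag{3}$$

*Proof.* See Appendix B.

The mechanism is as follows. A class tends to take the residual tick that ends a long gap and to pass on a tick that ends a short one. Long gaps therefore merge while bursts survive. One class adds at most $1/4$ to the burstiness. It adds at least $1/16$ when its rate is matched to the time scale $r_k$ left by the classes above it.

### B. Periodic Rates and Outages

Let $P_i=\sup\{\hat\Delta_i(t):\theta_i(t)>0\}$.

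**Theorem 2 (Peak-Age Guarantee).** *For all periodic rates as in Section II-A, every class $i$, every $t$ and every $y\ge0$,*

$$\bar\Delta_i(t)\le(4i+14)P_i,\qquad P\{\Delta_i(t)>y\}\le22\exp\Bigl(-\frac{y}{(4i+14)P_i}\Bigr). \tag{4}$$

*Proof.* See Appendix C.

By (3), the order $i$ cannot be improved. Thus, when the maxima of the two trajectories are compared, time variation enlarges the worst inversion by at most an absolute constant factor.

### C. From the Mean Age to Its Tail

Let $C_n=\binom{2n}{n}/(n+1)$ denote the Catalan numbers.

**Theorem 3 (Catalan Bound).** *Let the rates be constant, and put $D_i=1/\lambda_i+1/\mu+r_{i-1}$. Then*

$$\bar\Delta_i\le D_i\le\min\Bigl\{2\bar\Delta_i,\ \bar\Delta_i+\sqrt{2\bar\Delta_i/\mu}\Bigr\}, \tag{5}$$

*and, for all integers $n\ge1$ and all $y\ge0$,*

$$\mathbb E[\Delta_i^n]\le n!\,C_nD_i^n,\qquad P\{\Delta_i>y\}\le2e^{-y/(4D_i)}. \tag{6}$$

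*There is a sequence of systems, with $i\to\infty$, along which $\mathbb E[\Delta_i^n]/D_i^n\to n!\,C_n$ for every $n$. The constant $4$ cannot be lowered, even if the prefactor $2$ is replaced by a larger absolute constant.*

*Proof.* See Appendix D.

### D. The Role of the Assumptions

**Proposition 1 (Counterexamples).**

*(i) With $N=1$ and periodic rates, the ratio $\bar\Delta_1(t)/\hat\Delta_1(t)$ at a single instant can be arbitrarily large.*

*(ii) With $N=2$ and constant but class-dependent service rates, $\bar\Delta_1/\hat\Delta_1$ can be arbitrarily large.*

*(iii) There are periodic systems with a common service rate in which $\sup_t\bar\Delta_N(t)\le18$, while $\sup_t\mathbb E[\Delta_N(t)^2]\to\infty$ as $N\to\infty$.*

*Proof.* See Appendix E.

## IV. Example and Discussion

Take $N=2$ and $\mu=\lambda_1=1$. The recursion (10) gives $x_1=2$ and $r_1=5/2$. Hence $\rho_1=5/4$, which attains the upper bound in Theorem 1(ii). As $\lambda_2\to\infty$, the mean AoI of class 2 tends to $7/2$ and its mean PAoI tends to $3$. The inversion observed in [5] therefore already occurs with two classes on a link that never fails.

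The two metrics give guarantees of different strength. With constant rates, a mean-AoI target yields $P\{\Delta_i>y\}\le2e^{-y/(8\bar\Delta_i)}$ at every rank. A mean-PAoI target must be tightened in proportion to the rank to guarantee even the same mean AoI.

## V. Conclusion

With a common service rate, the worst factor by which peak age understates mean age is of the order of the priority rank. This holds for constant rates and, when trajectory maxima are compared, for periodic rates. We have not determined whether $\Gamma_i/i$ converges, and the constants in (4) are not optimized. Class-dependent service rates with bounded ratios remain open.

## Appendix A: Auxiliary Results

### A. Monotonicity

Write the occupancy of an $n$-class queue as $b=(b_0,b_1,\dots,b_n)$, where $b_0$ indicates a busy server, and let $|b|=\sum_jb_j$. Call a class-$j$ arrival *accepted* if it finds $b_j=0$.

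**Lemma 1.** *Two copies driven by the same arrivals and ticks preserve the componentwise order $b\le b'$. The difference $|b'|-|b|$ never increases, and it falls by one when an arrival is accepted by $b$ but not by $b'$. The chain $B^{(k)}$ also preserves order.*

*Proof.* A class-$j$ arrival sends $0$ to $(1,0,\dots,0)$ and otherwise sets bit $j$. This map is monotone, and it raises $|b|$ by one exactly when the arrival is accepted. An arrival accepted by $b'$ is accepted by $b$.

A tick clears the first nonzero bit in the order $1,\dots,n,0$. The bit cleared in $b'$ is either zero in $b$ or is cleared in $b$ too, so order is preserved. A tick also replaces $|b|$ by $(|b|-1)^+$. The argument for $B^{(k)}$ is the same. ∎

Since an arrival never lowers the state, deleting arrivals can only lower it.

### B. Adding One Class

The rates are constant in the rest of this appendix. Fix $k$, omit it from the notation, and mark level $k+1$ by the subscript $+$. Put $\lambda=\lambda_{k+1}$ and

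$$\varphi(s)=\mathbb E e^{-sX},\qquad \phi=\varphi(\lambda),\qquad w=\mathbb E e^{-\lambda R}=\frac{1-\phi}{\lambda x},$$

$$M(z)=\mathbb E e^{zR}=\frac{\varphi(-z)-1}{zx},\qquad a_n=\mathbb E[X^n(1-e^{-\lambda X})].$$

The transforms are analytic near zero because $X$ is of phase type. Note that $\mathbb EX^{n+1}=(n+1)x\,\mathbb ER^n$.

The function $(1-e^{-\lambda X})/X$ decreases in $X$. Chebyshev's association inequality, under the laws biased by $X$ and by $X^2$ respectively, gives

$$\frac{a_1}{1-\phi}\le 2r,\qquad \frac{a_n}{a_1}\le\frac{\mathbb EX^{n+1}}{\mathbb EX^2}=\frac{(n+1)\mathbb ER^n}{2r}\quad(n\ge1). \tag{7}$$

Buffer $k+1$ is empty just after each $k$-residual tick. The next such tick is therefore $(k+1)$-residual exactly when the gap contains no class-$(k+1)$ arrival. Conditioning on the first gap yields Palm's recursion

$$\varphi_+(s)=\frac{\varphi(s+\lambda)}{1-\varphi(s)+\varphi(s+\lambda)}. \tag{8}$$

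At $s=-z$ the denominator equals $\phi-\sum_{n\ge1}a_nz^n/n!$. Consequently,

$$M_+(z)=M(z)\Big/\Bigl(1-\sum_{n\ge1}\frac{a_nz^n}{n!\,\phi}\Bigr), \tag{9}$$

$$x_+=\frac x\phi,\qquad r_+=r+\frac{a_1}\phi,\qquad \rho_+=\rho\phi+\frac{a_1}x. \tag{10}$$

**Lemma 2.**

*(a) $1\le\rho\le\mu x$, and $\rho>1$ if $k\ge1$.*

*(b) $\rho_+-\rho\le w(1-w)$.*

*(c) $\lambda\mathbb E[Re^{-\lambda R}]\ge w(1-\phi)$.*

*Proof.* The renewal density is $u(t)=\mu P\{B^{(k)}(t)=0\mid B^{(k)}(0)=0\}$. The chain is monotone and starts in its least state, so $u$ decreases to its limit $1/x$. Let $\tilde u$ be its Laplace transform. Then

$$\frac1{1-\varphi(s)}=1+\tilde u(s)=\frac1{sx}+H(s),\qquad H(s)=1+\int_0^\infty e^{-st}\Bigl(u(t)-\frac1x\Bigr)dt. \tag{11}$$

The function $H$ is nonincreasing, and expanding the left side at zero gives $H(0^+)=\rho$.

(a) It follows that $\rho\ge1$, strictly if $k\ge1$, since then $u(0)=\mu>1/x$. By (7) and (10), $\rho_+\le\rho(2-\phi)\le\rho/\phi$. Thus $\rho_k/x_k$ is nonincreasing in $k$, and it starts at $\mu$.

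(b) Differentiating (11) at $\lambda$ and using $H'\le0$ gives $\mathbb E[Xe^{-\lambda X}]/x\ge w^2$. Also $\rho(1-\phi)\ge H(\lambda)(1-\phi)=1-w$. By (10),

$$\rho_+-\rho=1-\frac{\mathbb E[Xe^{-\lambda X}]}x-\rho(1-\phi)\le w-w^2.$$

(c) The function $s\varphi(s)/(1-\varphi(s))=s\tilde u(s)=\int_0^\infty e^{-v}u(v/s)\,dv$ is nondecreasing. Differentiating at $\lambda$ gives $\lambda\mathbb E[Xe^{-\lambda X}]\le\phi(1-\phi)$. Logarithmic differentiation of $w$ in $\lambda$ now gives

$$\frac{\lambda\mathbb E[Re^{-\lambda R}]}w=1-\frac{\lambda\mathbb E[Xe^{-\lambda X}]}{1-\phi}\ge1-\phi.\qquad∎$$

### C. The Catalan Invariant

Let $C(z)=\sum_{n\ge0} C_nz^n=2/(1+\sqrt{1-4z})$. Write $\preceq$ for coefficientwise inequality of power series in $z$.

**Lemma 3.** *For all $k$ and $n$, $\mathbb ER_k^n\le n!\,C_nr_k^n$.*

*Proof.* For $r>0$, put $\kappa_r=\sqrt{1-4rz}$ and

$$L_r(z)=\frac12\sum_{n\ge1}\binom{2n}nr^{n-1}z^n=\frac{\kappa_r^{-1}-1}{2r}=\frac{zC(rz)}{\kappa_r}.$$

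The coefficients of $z/\kappa_v$ are nonnegative and nondecreasing in $v$. Hence, for $d\ge0$,

$$dL_r(z)\preceq C(rz)\int_r^{r+d}\frac{z}{\kappa_v}\,dv=\frac{\kappa_r-\kappa_{r+d}}{1+\kappa_r}=1-\frac{C(rz)}{C((r+d)z)}.$$

Both sides have nonnegative coefficients and no constant term. Summing their geometric series gives

$$\frac{C(rz)}{1-dL_r(z)}\preceq C((r+d)z). \tag{12}$$

We prove $M(z)\preceq C(rz)$ by induction on $k$. For $k=0$, $M(z)=1/(1-r_0z)$, and the claim holds. Assume it at level $k$, and put $d=a_1/\phi=r_+-r$. By (7),

$$\frac{a_n}{n!\,\phi}\le\frac d2(n+1)C_nr^{n-1}=\frac d2\binom{2n}nr^{n-1}.$$

Equations (9) and (12) now give $M_+(z)\preceq C(r_+z)$. ∎

### D. Ages in Terms of Residual Service

Let $i=k+1$, so that $\lambda=\lambda_i$. Let $p$ be the probability that the server is idle, and let $q=1-p$. Define the *virtual wait* $V$ to be zero if the server is idle, and otherwise the time to the first tick that finds buffers $1,\dots,k$ empty.

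**Lemma 4.** *Let $A$ and $S$ be exponential with rates $\lambda$ and $\mu$, independent of each other and of $V$.*

*(a) Given a busy server, $V$ has the law of $R$. Moreover, $\lambda p\le\phi/x$.*

*(b)* $\displaystyle\hat\Delta_i=\frac1\mu+\frac{1+q\lambda\mathbb E[Re^{-\lambda R}]}{\lambda(p+qw)}.$

*(c) $V+S\le_{\rm st}\Delta_i\le_{\rm st}A+V+S$.*

*(d) $\bar\Delta_i\ge1/\lambda+1/\mu+r-\rho/\mu$.*

*Proof.* (a) An idle period begins and ends with all buffers empty. Deleting the idle periods therefore turns the buffer process into $B^{(N)}$. So, given a busy server, the buffers have the stationary law of $B^{(N)}$, and $V$ has the law of $R$. Balancing the flows out of and into the idle state gives

$$\lambda p\le p\sum_j\lambda_j=q\mu P\{B^{(N)}=0\}\le\mu P\{B^{(i)}=0\}=1/x_+=\phi/x.$$

(b) A class-$i$ packet is delivered exactly when no further class-$i$ packet arrives during the virtual wait that it finds. This wait does not depend on those later arrivals. Poisson arrivals see time averages, so $\theta_i=\lambda\mathbb Ee^{-\lambda V}=\lambda(p+qw)$, and a delivered packet waits $\mathbb E[Ve^{-\lambda V}]/\mathbb Ee^{-\lambda V}$ on average.

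A peak is the sum of this wait, the service time, and the time between the generations of two consecutive delivered packets. The last term has mean $1/\theta_i$.

(c) Let $F$ be the first delivery time of a class-$i$ packet generated after time $0$. Up to null sets, $\{\Delta_i(t)>t\}=\{F>t\}$. By stationarity, $\Delta_i$ has the law of $F$.

We have $F=A+W+S$, where $A$ is the first class-$i$ arrival time, $W$ is the virtual wait it finds, and $S$ is an independent service time. No class-$i$ service starts during the virtual wait at time $0$, which gives the lower bound.

Given $A=a$, the state at $a^-$ is distributed as that of the stationary queue with the class-$i$ arrivals in $(0,a)$ deleted. By Lemma 1, deletion lowers the state and hence the virtual wait. Thus $W\le_{\rm st}V$ given $A=a$, which gives the upper bound.

(d) Delete all arrivals of classes $i,\dots,N$. The resulting stationary queue lies below the original one and is independent of $A$. By the argument in (a), $\mathbb EW\ge(1-p^\circ)r$, where $p^\circ$ is its idle probability.

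Its busy periods have mean $x$, so $p^\circ=1/(1+\Lambda x)$ with $\Lambda=\sum_{j\le k}\lambda_j$; this also holds for $k=0$. In $B^{(k)}$, bits are cleared at rate $\mu-1/x$, which cannot exceed $\Lambda$. Hence $p^\circ\le1/(\mu x)$ and $\mathbb EW\ge r-\rho/\mu$. ∎

## Appendix B: Proof of Theorem 1

### A. Part (i)

Put $y=\lambda r$ and $v=\lambda\mathbb E[Re^{-\lambda R}]$. Lemma 4(b) and (c) give

$$\frac{\bar\Delta_i-1/\mu}{\hat\Delta_i-1/\mu}\le\frac{(1+qy)(p+qw)}{1+qv}.$$

We have $yw=\rho(1-\phi)$, and $py\le\rho\phi$ by Lemma 4(a). Therefore

$$\begin{aligned}(1+qy)(p+qw)&=p+q\,[\,w+yw+py(1-w)\,]\\&\le p+q\,[\,\rho+w(1-\rho\phi)\,]\\&\le\rho+qw(1-\phi)\\&\le\rho(1+qv).\end{aligned}$$

The last two steps use $\rho\ge1$ and Lemma 2(c). This proves (2).

As $\lambda\to\infty$, we have $\phi\to0$, so $\lambda p\to0$ and $\lambda(p+qw)\to1/x$. Also $v\to0$ by bounded convergence. The two limits follow from Lemma 4(b) and (c).

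### B. Part (ii)

The bounds $1<\rho_k\le1+k/4$ follow from Lemma 2(a) and (b).

Suppose $\lambda_1=\dots=\lambda_k=\lambda$. Put $a=\mu/\lambda$ and $n=\min\{k,\lfloor a\rfloor\}$. By (10), the value of $w$ when class $j$ is added is $w_j=(1/x_{j-1}-1/x_j)/\lambda$. In particular, $\sum_{j\le k}w_j\le a$.

Let $Z$ be the stationary number of nonzero bits of $B^{(n)}$. This number is a birth–death chain with birth rate $(n-Z)\lambda$ and death rate $\mu$. Flow balance gives $\sum_{j\le n}w_j=n-\mathbb EZ$. Detailed balance gives $\mathbb E[(n-Z)(Z+1)]=a\,\mathbb EZ$. Since $a\ge n$, this implies $\mathbb EZ^2\le n$.

Hence $\sum_{j\le n}(1-w_j)\le\sqrt n$. If $k>n$, then also $\sum_{n<j\le k}w_j\le a-n+\mathbb EZ\le1+\sqrt n$. Summing Lemma 2(b) gives $\rho_k\le2+2\sqrt k$.

### C. Part (iii)

Let $Y=\lambda X$, and let $\mathbb E_2$ denote expectation under the law biased by $X^2$. The functions

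$$g_1(y)=\frac{1-e^{-y}}y=\int_0^1e^{-vy}dv,\qquad g_2(y)=\frac{y-1+e^{-y}}{y^2}=\int_0^1(1-v)e^{-vy}dv$$

are convex and decreasing. Using $\mathbb EX^2=2rx$, we can rewrite (10) as

$$\rho_+-\rho=2\lambda r\,\mathbb E_2g_1(Y)+2(\lambda r)^2\,\mathbb E_2g_2(Y)-\lambda r.$$

Lemma 3 with $n=2$ gives $\mathbb E_2Y=3\lambda\mathbb ER^2/(2r)\le6\lambda r$. For $\lambda r=1/6$, Jensen's inequality yields

$$\rho_+-\rho\ge\frac{g_1(1)}3+\frac{g_2(1)}{18}-\frac16=\frac16-\frac5{18e}=:c.$$

Since $c>0.0644>1/16$, we obtain $\rho_k\ge1+ck\ge1+k/16$.

### D. Part (iv)

The upper bound follows from (2) and part (ii). For the lower bound, use the rates of part (iii) for the first $k=i-1$ classes, and let $\lambda_i\to\infty$. Since $\mu x\ge\rho\ge1+ck$, the limiting ratio is

$$\frac{\mu r+1}{\mu x+1}=\rho-\frac{\rho-1}{\mu x+1}\ge\rho-1+\frac2{\rho+1}\ge ck+\frac2{2+ck}.$$

For $k\ge33$, the first term on the right is at least $(k+1)/16$. For $k\le32$, it is at least $k/16$ and the second term exceeds $1/16$. ∎

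## Appendix C: Proof of Theorem 2

We measure time by the expected number of deliveries, $\Theta(s,t)=\int_s^t\theta_i(v)\,dv$. Let $\tau(s)$ be the first class-$i$ delivery after $s$. Let $(\mathcal F_t)$ be the history of arrivals and ticks, and put $m=2i+7$.

**Lemma 5.** *For every finite stopping time $\sigma$ that is bounded below, $\mathbb E[\Theta(\sigma,\tau(\sigma))\mid\mathcal F_\sigma]\le m$.*

*Proof.* Write $\tau=\tau(\sigma)$.

*Step 1: removing the lower classes.* Let $b=(1\{J\ne0\},B_1,\dots,B_i)$. Let $b^\circ$ be the occupancy of the queue with classes $1,\dots,i$ only, driven by the same arrivals and ticks. Both are zero at arbitrarily early times.

They follow the same transitions with one exception. When a class $j>i$ starts service, $b$ becomes $(1,0,\dots,0)$ where it would otherwise be $0$. If $b^\circ\le b$ beforehand, then $b^\circ=0$ at that instant. By induction over events and Lemma 1,

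$$b^\circ\le b,\qquad |b|-|b^\circ|\le1 \tag{13}$$

at all times.

Let $A^\circ(s,t)$ count the class-$i$ arrivals accepted by $b^\circ$ in $(s,t]$, and let $\alpha(s,t)=\mathbb EA^\circ(s,t)$. The original queue holds at most two class-$i$ packets, and every arrival it accepts is accepted by $b^\circ$. Hence the deterministic functions $\Theta$ and $\alpha$ satisfy

$$\Theta(s,t)\le\alpha(s,t)+2. \tag{14}$$

*Step 2: $A^\circ(\sigma,\tau)\le3$.* In $(\sigma,\tau]$ the original queue accepts at most two class-$i$ arrivals, since none of its class-$i$ packets is delivered before $\tau$. Suppose $b^\circ$ accepts one that $b$ does not. By (13) and Lemma 1, the two states then agree. A class-$i$ packet is present from then until $\tau$, so no lower class starts service and the states keep agreeing before $\tau$. Thus $b^\circ$ accepts at most one extra arrival.

*Step 3: comparison with the mean.* Fix a horizon $L$. Let $g(t,\beta)$ be the expected number of class-$i$ arrivals accepted in $(t,L]$ by the $i$-class queue started in state $\beta$ at time $t$. By Lemma 1, this number lies between its values for the full and the empty state, which differ by at most $i+1$. Since $\alpha(t,L)$ is an average of $g(t,\cdot)$,

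$$|g(t,\beta)-\alpha(t,L)|\le i+1.$$

With $\sigma'=\sigma\wedge L$ and $\tau'=\tau\wedge L$, it follows that

$$\alpha(\sigma',\tau')\le g(\sigma',b^\circ(\sigma'))-g(\tau',b^\circ(\tau'))+2(i+1).$$

By the strong Markov property, the difference of the $g$ terms has the same conditional mean given $\mathcal F_{\sigma'}$ as $A^\circ(\sigma',\tau')$. This is at most $3$ by Step 2. Letting $L\to\infty$ and using (14) proves the lemma. ∎

**Mean bound.** We may assume $P_i<\infty$. Fix $s$, and apply (1) with $f(t)=(2-\Theta(s,t)/m)^+1\{t>s\}$. The first peak after $s$ is at least $\Delta_i(s)$, and Lemma 5 gives $\mathbb E[f(\tau(s))\mid\mathcal F_s]\ge1$. Therefore

$$\bar\Delta_i(s)\le\mathbb E[\Delta_i(s)f(\tau(s))]\le P_i\int_0^\infty(2-v/m)^+dv=2mP_i.$$

**Tail bound.** Put $U_\sigma=\Theta(\sigma,\tau(\sigma))$. Since $\tau(t)=\tau(\sigma)$ for $\sigma\le t<\tau(\sigma)$,

$$U_\sigma^n=n\int 1\{\sigma\le t<\tau(\sigma)\}\,U_t^{n-1}\theta_i(t)\,dt.$$

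Conditioning the integrand on $\mathcal F_t$ gives, by induction, $\mathbb E[U_\sigma^n\mid\mathcal F_\sigma]\le n!\,m^n$. Hence $\mathbb E[e^{U_\sigma/(2m)}\mid\mathcal F_\sigma]\le2$. If $\tau_3$ is the third class-$i$ delivery after $s$, then $\mathbb Ee^{\Theta(s,\tau_3)/(2m)}\le8$.

Take $s=t-y$. The packet delivered at $\tau_3$ was generated after $s$, so

$$P\{\Delta_i(t)>y\}\le P\{\tau_3>t\}\le8e^{-\Theta(s,t)/(2m)}.$$

The age grows at unit rate, and each drop is at most the corresponding peak. So $y$ is at most $\Delta_i(t)$ plus the sum of the peaks in $(s,t]$. Taking means gives $y\le2mP_i+P_i\Theta(s,t)$. Substituting this and using $8e<22$ proves (4). ∎

## Appendix D: Proof of Theorem 3

**Bounds.** Lemma 4(c) and (d) give $0\le D_i-\bar\Delta_i\le\rho/\mu$. By Lemma 2(a), $\rho^2\le\mu r$. Thus

$$D_i-\bar\Delta_i\le\sqrt{r/\mu}\le\tfrac12(r+1/\mu)\le\tfrac12D_i.$$

This gives $r\le D_i\le2\bar\Delta_i$, and (5) follows.

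Since $z\preceq L_r(z)$, inequality (12) implies $C(rz)/(1-dz)\preceq C((r+d)z)$. We apply this twice, together with Lemmas 3 and 4(c):

$$\mathbb Ee^{z\Delta_i}\preceq\frac{C(rz)}{(1-z/\lambda)(1-z/\mu)}\preceq C(D_iz).$$

This is the moment bound. The Catalan series converges at $1/4$ with sum $2$, so Markov's inequality at $z=1/(4D_i)$ gives the tail bound.

**Sharpness.** Take $\mu=1$, $N=i=k+1$ and $\lambda_1=\dots=\lambda_k=a/k$, where $0<a<1$. We take three limits in turn.

First let $\lambda_i\to\infty$. By Lemma 4, the moments of $\Delta_i$ tend to those of $R_k+S$, and $D_i\to r_k+1$.

Next let $k\to\infty$. With $j$ bits set, $B^{(k)}$ gains a bit at rate $a(1-j/k)$. By thinning, $X_k$ can be coupled below an M/M/1 busy period $X$ with load $a$ so that $P\{X_k=X\}\to1$. All moments converge by domination.

The transform $\beta(z)=\mathbb Ee^{zX}$ satisfies the busy-period equation $\beta\,(1-z-a(\beta-1))=1$, and $x=1/(1-a)$. Substituting $\beta=1+zxM$ gives

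$$M=1+zxM+azx^2M^2.$$

Thus $r=x^2$, and $G(z)=\mathbb Ee^{zR/r}$ satisfies $G=1+(1-a)zG+azG^2$.

Finally let $a\to1$. Then $r\to\infty$, and the recursion for the coefficients of $G$ tends to that of $C=1+zC^2$. A diagonal sequence gives $\mathbb E[\Delta_i^n]/D_i^n\to n!\,C_n$ for all $n$.

A uniform tail bound $Ke^{-y/(\gamma D_i)}$ would now imply $C_n\le K\gamma^n$ for every $n$. This forces $\gamma\ge4$. ∎

## Appendix E: Proof of Proposition 1

### A. Part (i)

Fix $M\ge1$. Let $(\lambda_1,\mu)$ equal $(1,0)$ on $[0,1)$, $(0,M)$ on $[1,2)$, and $(0,1)$ on $[2,T)$. Let $T\to\infty$.

The probability that the server is busy at time $0$ tends to zero, and $\Delta_1(0)\ge T-1$. Each period independently contains an arrival followed by two ticks, with probability bounded away from zero. Hence $\Delta_1(0)/T$ is bounded in $L^2$.

Let $\mathcal G$ be the event that no packet generated after $0$ is delivered by time $2$. Let $\mathcal B=\{J(2)=1\}$, and let $Q$ denote probability given an idle server at time $0$. From an idle start, $\Delta_1(2)$ differs from $1_{\mathcal G}\Delta_1(0)$ by at most $2$, and $(\mathcal G,\mathcal B)$ is independent of $\Delta_1(0)$. Therefore

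$$\frac{\bar\Delta_1(2)}{\hat\Delta_1(2)}\to\frac{Q(\mathcal G)\,Q(\mathcal B)}{Q(\mathcal G\cap\mathcal B)}\ge\frac{e^{-1}\cdot(1-2e^{-1})Me^{-M}}{e^{-M}}.$$

Here $\mathcal G$ occurs if there is no arrival, $\mathcal B$ occurs if there are at least two arrivals and exactly one tick, and $\mathcal G\cap\mathcal B$ requires that there be no tick. The right side is unbounded in $M$.

### B. Part (ii)

Take $\lambda_1=\mu_1=1$, $\mu_2=\varepsilon\le1$ and $\lambda_2=\varepsilon/2$, where $\mu_j$ is the service rate of class $j$.

We have $P\{J=2\}\le1/2$, and the class-1 throughput satisfies $\theta_1=P\{J=1\}\ge P\{J=0\}$. Hence $\theta_1\ge1/4$. At most two class-1 packets are present, so by Little's law a delivered one spends mean time at most $2/\theta_1$ in the system. Thus $\hat\Delta_1\le3/\theta_1\le12$.

The time between two class-2 service starts consists of one such service, at most one wait for a class-2 arrival, and the time to clear class 1. Their means are at most $1/\varepsilon$, $2/\varepsilon$ and $3$. So $P\{J=2\}\ge1/6$. As in Lemma 4(c), $\bar\Delta_1=\mathbb EF$. A class-2 service in progress must end before $F$, so $\bar\Delta_1\ge1/(6\varepsilon)$.

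### C. Part (iii)

Let $N=n+1$ with $n\ge2$, let $T=n+12$, and let $\lambda_N\equiv1$. Classes $1,\dots,n$ have rate $n$ on $[0,1)$ and rate zero on $[1,T)$. The service rate is $0$ on $[0,1)$, $M$ on $[1,2)$ and $1$ on $[2,T)$. Let $\Pi$ count the ticks in $[1,2)$, put $K=(n-\Pi)^+$, and choose $M$ so that $\mathbb EK=1$.

*The mean is bounded.* Call a period *blocked* from its start until the $K$th tick after its time $2$, or until time $2$ if $K=0$. Call the rest of the period, if any, *clear*. The blocked part has mean length at most $3$. In the clear part, buffers $1,\dots,n$ are empty. There, a class-$N$ arrival followed by two ticks ensures the delivery of a packet at least as fresh as that arrival.

Search backward from $t$ for this pattern within a single clear part. Given the blocked parts, the ticks and class-$N$ arrivals in clear time are unit-rate Poisson. Each period visited therefore adds mean length at most $3+3$ to the search. A full period contains the pattern with probability at least $1-6/T\ge1/2$, independently of other periods. At most three periods are visited on average, so $\bar\Delta_N(t)\le18$.

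*The second moment is unbounded.* Since $M\ge n-1$, the largest point mass of $\Pi$ tends to zero. For every integer $L\ge1$,

$$P\{K>0\}\le L\max_jP\{\Pi=j\}+1/L,$$

so $P\{K>0\}\to0$. Yet $\sum_{j\ge1}P\{K\ge j\}=1$. By dominated convergence, $\max_jj^2P\{K\ge j\}$ cannot stay bounded along any subsequence. Choose $j_n\le n$ with $j_n^2P\{K\ge j_n\}\to\infty$, which forces $j_n\to\infty$.

With probability tending to one, independently of $K$, each higher class has at least two arrivals in $[0,1)$, and fewer than $j_n$ ticks fall in $[2,2+j_n/2]$. If also $K\ge j_n$, no class-$N$ service starts in $[1,2+j_n/2]$. Hence

$$\mathbb E[\Delta_N(2+j_n/2)^2]\ge(1-o(1))\,\frac{j_n^2}{4}P\{K\ge j_n\}\to\infty.\qquad∎$$

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012, pp. 2731–2735.

[2] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, vol. 62, no. 4, pp. 1897–1910, 2016.

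[3] L. Huang and E. Modiano, "Optimizing age-of-information in a multi-class queueing system," arXiv:1504.05103, 2015.

[4] J. Xu and N. Gautam, "Peak age of information in priority queuing systems," *IEEE Trans. Inf. Theory*, vol. 67, no. 1, pp. 373–390, 2021.

[5] B. Karasakal, A. Li, and E. Uysal, "Age of information in time-varying multi-priority queues," arXiv:2605.26247, 2026.

[6] Y. Inoue, H. Masuyama, T. Takine, and T. Tanaka, "A general formula for the stationary distribution of the age of information and its application to single-server queues," *IEEE Trans. Inf. Theory*, vol. 65, no. 12, pp. 8305–8324, 2019.

[7] S. K. Kaul and R. D. Yates, "Age of information: Updates with priority," in *Proc. IEEE ISIT*, 2018, pp. 2644–2648.

[8] A. Maatouk, M. Assaad, and A. Ephremides, "Age of information with prioritized streams: When to buffer preempted packets?" arXiv:1901.05871, 2019.

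[9] C. Palm, "Intensitätsschwankungen im Fernsprechverkehr," *Ericsson Technics*, no. 44, 1943.

[10] L. Takács, *Introduction to the Theory of Queues*. Oxford University Press, 1962.

[11] J. G. Shanthikumar and D. D. Yao, "Comparing ordered-entry queues with heterogeneous servers," *Queueing Systems*, vol. 2, 1987.

[12] Q.-M. He, "Bounds on the mean and squared coefficient of variation of phase-type distributions," *J. Appl. Probab.*, vol. 58, pp. 880–889, 2021.

[13] J. Abate and W. Whitt, "Brownian motion and the generalized Catalan numbers," *J. Integer Sequences*, vol. 14, 2011.

[14] P. J. Fitzsimmons and J. Pitman, "Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process," *Stochastic Process. Appl.*, vol. 79, pp. 117–134, 1999.
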